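\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\title{Nash Embedding of Wasserstein Space by Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a single deep network realizes the geometry of optimal
transport in a Hilbert space. Each layer subtracts the mean, applies a
linear isometry, adds a bias and takes a modulus. The expected scattering
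transform, which lists the means of all layers, is known to contract the
quadratic Wasserstein distance. We construct one network, independent of the
data, whose expected scattering determines every distribution of finite
variance on $\R^N$ and preserves the Wasserstein length of every rectifiable
curve of distributions. We also prove that the Wasserstein distance between
two distributions is the supremum of their scattering distances. For
stationary processes and convolutional networks, this supremum is the
quadratic Ornstein distance. The embedding and the Wasserstein formula both
fail if the depth is bounded or if the biases are removed.
\end{abstract}

\section{Introduction}

Many classifiers and generative models replace a probability distribution by
a vector of expected values, and then work with Euclidean distances between
these vectors. The vector should move little when the data are slightly
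displaced. It should also retain the differences between distributions, and
this second property is much harder to guarantee.

Scattering transforms compute such vectors with a deep network
\cite{Mallat,Bruna}. In the general model of Mallat and Waldspurger
\cite{MW}, each layer outputs its mean and passes the centered remainder
through a linear isometry and a modulus. They prove that this expected
scattering is contractive, which amounts to saying that it is $1$-Lipschitz
for the quadratic Wasserstein distance. Similar upper bounds hold for
stationary processes and general filters \cite{CKK}. They then propose to
learn the operators so that different classes stay far apart. This leaves
two questions open. Can the expected scattering determine the distribution?
How much of the Wasserstein geometry can survive an infinite cascade of
contractions?

No representation can keep all distances, since the Wasserstein space over
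$\R^3$ has no bi-Lipschitz, or even coarse, embedding in a Hilbert space
\cite{ANN}. The usual one-to-one representations also distort infinitesimal
distances. This is so for kernel means \cite{Sri} and, in dimension
$N\geq2$, for sliced transport \cite{PS} and linearized transport \cite{DM}.
See \cite{LM} for recent embeddings of subsets, and \cite{Amir} for
injective moments of neural networks. Norm-constrained networks are now
known to approximate all contractions of Euclidean space \cite{Goujon,MFS},
and Lipschitz transformers approximate functions of a measure which are
Lipschitz for the Wasserstein distance of order one \cite{FMS}. These
results hold on compact sets, up to an error, with layers that are free to
reproduce their input. A scattering layer must give away its whole mean.

This paper shows that, once the layers have biases, the contraction need not
shorten any rectifiable curve. Section \ref{sec:iso} states the main
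theorem: one network defines a one-to-one map of the whole Wasserstein space
into $\ell^2$ which preserves lengths. This is an analog of the $C^1$
embedding theorem of Nash \cite{Nash} for the Riemannian metric of Otto
\cite{Otto}. Length-preserving maps have been constructed on several classes
of finite-dimensional metric spaces \cite{Petrunin,LeDonne}. We know of no
earlier one on Wasserstein space for $N\geq2$, with or without a network.
Section \ref{sec:learn} explains how to convert Kantorovich potentials into
network weights, and derives a dual formula for the Wasserstein distance.
Section \ref{sec:stat} treats estimation from samples and stationary
processes. Proofs are in the appendices. They use compactness and give no
bound on the size of the layers.

{\bf Notation:} For $x\in\R^N$, $\|x\|$ is the Euclidean norm and
$|x|=(|x_n|)_{n\leq N}$. We write $\bar X=X-E(X)$, and $E_\mu$ for the
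expectation under a law $\mu$. A random vector is identified with its law
when only the law matters. The set of laws of finite variance is
$\cP_2(\R^N)$, and $\cT$ is the weakly closed subset of laws carried by at
most two points. For $p=1,2$, the Wasserstein distance $d_p(X,Y)$ is the
minimum of $E(\|X-Y\|^p)^{1/p}$ over all couplings. It satisfies
\begin{equation}\label{split}
d_2(X,Y)^2=\|E(X)-E(Y)\|^2+d_2(\bar X,\bar Y)^2 .
\end{equation}
The length $\len(\gamma)\leq\infty$ of a continuous curve is the supremum of
the lengths of inscribed polygons, measured with $d_2$ for a curve of laws.
The curve is rectifiable if its length is finite.

\section{Isometric Scattering}
\label{sec:iso}

A network of depth $L\leq\infty$ on $\R^N$ is a sequence of vectors
$b_m\in\R^{N_m}$ and of matrices $W_m$ from $\R^{N_{m-1}}$ to $\R^{N_m}$,
with $N_0=N$, $N_m<\infty$ and $W_m^*W_m=Id$. It is called finite if
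$L<\infty$. The layers of a random vector $X$ are $X_0=X$ and
\begin{equation}\label{layer}
X_{m+1}=|W_{m+1}(X_m-E(X_m))+b_{m+1}| .
\end{equation}
With $b_0=0$, the expected scattering transform is
\[
SX=\{E(X_m)-|b_m|\}_{0\leq m\leq L}.
\]
The constants $|b_m|$ only serve to make $S0=0$. We use the letter $S$ for
the network as well. When the biases vanish, this is the transform of
\cite{MW}. Complex matrices are allowed there, but real ones suffice for our
constructions. As in \cite{MW},
\[
E(\|X_{m+1}-Y_{m+1}\|^2)\leq E(\|X_m-Y_m\|^2)-\|E(X_m)-E(Y_m)\|^2 .
\]
Summing over $m$ for an optimal coupling shows that $SX\in\ell^2$ and that
\begin{equation}\label{contract}
\|SX-SY\|\leq d_2(X,Y).
\end{equation}
The following theorem shows that a fixed network can saturate this bound
along all rectifiable curves at once. It is proved in Appendix
\ref{app:main}, from Theorem \ref{th:block} below.

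\begin{theorem}\label{th:main}
For every $N\geq1$ there is a network of infinite depth such that
$S:\cP_2(\R^N)\to\ell^2$ is one-to-one and
\begin{equation}\label{length}
\len(S\gamma)=\len(\gamma)
\end{equation}
for every rectifiable curve $\gamma$ in $\cP_2(\R^N)$. Equality
\eqref{length} also holds for every continuous curve which avoids $\cT$.
Given any finite network $S'$ and $\theta<1$, one can further require that
$\|SX-SY\|\geq\theta\|S'X-S'Y\|$ for all $X,Y$.
\end{theorem}

No density, regularity or bounded support is assumed. If the law of $X(t)$
follows a Lipschitz curve, and $v_t$ is the velocity field of least kinetic
energy which transports it, then \eqref{length} is a Parseval identity
\[
\sum_{m=0}^\infty\Big\|\frac{d}{dt}E(X_m(t))\Big\|^2=E(\|v_t(X(t))\|^2)
\quad\mbox{for almost every }t .
\]
The kinetic energy of any motion of the distribution is thus entirely
recovered in the means of the layers.

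The Wasserstein distance becomes a geodesic distance between scattering
vectors. If $X,Y\notin\cT$ then $d_2(X,Y)$ is the minimum of $\len(S\gamma)$
over continuous curves which join them and avoid $\cT$. Indeed, the
displacement interpolation avoids $\cT$, because $(x,y)\mapsto(1-t)x+ty$ is
one-to-one on the support of an optimal coupling when $0<t<1$. By
\cite{ANN}, lengths cannot be replaced by distances in Theorem
\ref{th:main} when $N\geq3$, even up to a constant factor.

The next proposition shows that both the infinite depth and the biases are
needed. It remains valid for complex $W_m$, and is proved in Appendix
\ref{app:limits}.

\begin{proposition}\label{pr:limits}
A network of depth $L$ satisfies
\begin{equation}\label{depth}
\|SX-SY\|\leq2\sqrt{L+1}\;d_1(X,Y).
\end{equation}
If the biases vanish, and the law of $X$ has a density with values in
$[1-t,1+t]$ with respect to the law of $Y$, then at any depth
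\begin{equation}\label{nobias}
\|SX-SY\|^2\leq8\,t^2\,E(\|\bar Y\|^2).
\end{equation}
\end{proposition}

For example, let $\gamma_t$, $1/4\leq t\leq3/4$, be the mixture of a
Bernoulli law of parameter $t$ with the uniform law on $[0,1]$, the latter
having weight $\epsilon$. Quantile functions give
$\len(\gamma)=(1-\epsilon)/(2\sqrt\epsilon)$, which is unbounded as
$\epsilon\to0$. Yet $\len(S\gamma)\leq\sqrt{L+1}$ at depth $L$, and
$\len(S\gamma)\leq3$ without biases. A network without biases also confuses
$X$ with $2E(X)-X$.

\section{Learning by Optimizing Folds}
\label{sec:learn}

The learning objective of \cite{MW} is to maximize the scattering distances
between classes. For two classes we can compute the optimum. The proof is in
Appendix \ref{app:dual}.

\begin{theorem}\label{th:dual}
For all $X,Y\in\cP_2(\R^N)$,
\begin{equation}\label{dual}
d_2(X,Y)^2=\sup\ \sum_{m=0}^L\|E(X_m)-E(Y_m)\|^2 ,
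\end{equation}
where the supremum is over all finite networks.
\end{theorem}

The Kantorovich--Rubinstein formula expresses $d_1$ through the mean of one
contraction. Formula \eqref{dual} expresses $d_2$ through the means of a
cascade of contractions. By the last statement of Theorem \ref{th:main}, the
supremum is also approached by length-preserving embeddings.

The formula characterizes $d_2$ with no mention of networks. Let
$\Psi(X,Y)\geq0$ be defined on pairs of laws of finite variance, in every
dimension. Suppose that $\Psi(f(X),f(Y))\leq\Psi(X,Y)$ for all
$1$-Lipschitz maps $f$, and that
$\Psi(X,Y)=\|E(X)-E(Y)\|^2+\Psi(\bar X,\bar Y)$. Iterating along a network
gives $\Psi\geq d_2^2$. Hence $d_2^2$ is the smallest such function, and the
only one which is bounded by $E(\|X-Y\|^2)$ for all couplings.

Both theorems rest on one construction. Consider centered classes
$X^{(1)},\dots,X^{(K)}$, each uniform on $P$ points which need not be
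distinct. We index the points $x_i$ by a disjoint union
$I=I_1\cup\dots\cup I_K$, and write $E_k$ for the average over $I_k$. Before
the modulus, a neuron takes values $u=(u_i)_{i\in I}$. Its mean $E_ku$
equals its bias, so it does not depend on $k$. We call a vector with this
property \emph{balanced}. The modulus folds the line at $0$, and reduces the
squared distance between the points $i$ and $j$ by
\[
C^u_{ij}=(u_i-u_j)^2-(|u_i|-|u_j|)^2=2(|u_iu_j|-u_iu_j).
\]
Let $\cC$ be the closed convex cone generated by the matrices $C^u$ with $u$
balanced. For a symmetric matrix $C$, let $C(k,l)$ be its average on
$I_k\times I_l$ and
\[
\Delta_{kl}(C)=\tfrac12C(k,k)+\tfrac12C(l,l)-C(k,l).
\]
If $u$ is balanced then $\Delta_{kl}(C^u)=(E_k|u|-E_l|u|)^2$, which is the
contribution of the neuron to the squared scattering distance. We call a
matrix \emph{separable} if, on each block $I_k\times I_l$, it is a function
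of $i$ plus a function of $j$.

\begin{lemma}\label{lem:fold}
Suppose that $C\in\cC$ and that $C_{ij}-\|x_i-x_j\|^2$ is separable. For
every $\epsilon>0$ there is a finite network such that, for all $k,l$,
\[
\big|\,\|SX^{(k)}-SX^{(l)}\|^2-\Delta_{kl}(C)\,\big|\leq\epsilon .
\]
\end{lemma}

The network applies the same folds at every layer with a small amplitude, so
that the Gram matrix of the points moves along a line. Realizing
contractions of finite sets by piecewise isometries, or by interpolating
squared distances in a larger space, is classical \cite{Brehm,BC}. The point
here is that centering erases separable matrices. We may therefore subtract
Kantorovich potentials from the squared distances, and $\Delta_{kl}(C)$ then
becomes the value of the dual transport problem.

With many classes the balance condition is much more restrictive. We show
that it can still be met when the potentials are uniformly small and no
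class is close to $\cT$. Small potentials only produce small distances, but
the spirals of Nash \cite{Nash} turn small distances into large lengths. For
$R\geq1$, let $\cK_R$ be the compact set of centered laws $\mu$ on $\R^N$
which are supported in the ball of radius $R$ and satisfy
$d_1(\mu,\cT)\geq1/R$. Appendix \ref{app:block} proves the following
theorem.

\begin{theorem}\label{th:block}
For all $N$, $R$ and $\epsilon>0$ there is a finite network such that every
continuous curve $\gamma:[0,1]\to\cK_R$ satisfies
\[
\len(S\gamma)\geq d_2(\gamma_0,\gamma_1)-\epsilon .
\]
\end{theorem}

The network of Theorem \ref{th:main} is a cascade of such blocks. Each block
runs beside a faint invertible copy of its input. This copy ensures that the
part of a motion which has not yet been output remains available to the next
block.

\section{Averaged and Stationary Scattering}
\label{sec:stat}

Given $P$ independent samples of $Y$, the estimator of \cite{MW} replaces
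each expected value by an average over the samples. It thus computes
$S\hat Y$, where $\hat Y$ has the empirical law. By \eqref{contract} it
converges almost surely in $\ell^2$, for any network. At depth $L$, Appendix
\ref{app:limits} also gives
\begin{equation}\label{estim}
E(\|S\hat Y-SY\|^2)\leq4(L+1)\,P^{-1}E(\|\bar Y\|^2).
\end{equation}
This bounds the error of all layers together, whereas the bound
$(L+1)^2P^{-1}E(\|Y\|^2)$ of \cite{MW} concerns layer $L$ alone.

Textures are modeled by real stationary processes $X(u)$, $u\in\Z^d$, of
finite variance. A network is convolutional if each $b_m$ is constant in $u$
and each $W_m$ is a convolution with a finitely supported matrix filter,
whose Fourier transform satisfies $\hat W_m^*\hat W_m=Id$. The layers
\eqref{layer} are then stationary, and we set $SX=\{E(X_m(0))-|b_m|\}_m$.
The quadratic Ornstein distance $\bar d_2(X,Y)$ is the infimum of
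$E(|X(0)-Y(0)|^2)^{1/2}$ over jointly stationary couplings \cite{GNS}.
Appendix \ref{app:stat} proves that it is exactly what convolutional
networks can discriminate.

\begin{theorem}\label{th:stat}
For all stationary processes $X$ and $Y$ of finite variance,
$\bar d_2(X,Y)$ is the supremum of $\|SX-SY\|$ over finite convolutional
networks.
\end{theorem}

\section{Conclusion}

A cascade of centerings, isometries, biases and moduli can represent all
distributions of finite variance, while preserving the length of every
rectifiable curve. Optimizing the network for two distributions recovers
their Wasserstein distance, so the contraction bound is sharp for every
pair. It remains to find how fast the layers must grow, and whether training
by gradient descent produces networks with these properties.

\appendix

\section{Proof of Theorem \protect\ref{th:main}}
\label{app:main}

We use two standard facts \cite[Theorems 8.2.1 and 8.3.1]{AGS}.
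\begin{itemize}
\item[(F1)] For a Lipschitz curve $\gamma$ in $\cP_2(\R^N)$, there are a
Borel field $v$ and a process $X(t)$ of law $\gamma_t$, with absolutely
continuous paths, such that for almost every $t$ we have
$\dot X(t)=v_t(X(t))$, and $E(\|\dot X(t)\|^2)^{1/2}$ is the metric speed of
$\gamma$.
\item[(F2)] If a weakly continuous curve in $\cP_2(\R^N)$ satisfies
$\partial_t\gamma_t+\operatorname{div}(v_t\gamma_t)=0$, then
$d_2(\gamma_0,\gamma_T)\leq\int_0^T\|v_t\|_{L^2(\gamma_t)}\,dt$.
\end{itemize}
If $u(t)$ is real and absolutely continuous then
$\frac{d}{dt}|u|=\sgn(u)\dot u$ almost everywhere, and $\dot u=0$ almost
everywhere on $\{u=0\}$. Along absolutely continuous paths, the layers and
their means $c_m(t)=E(X_m(t))$ thus satisfy
$\|\dot X_{m+1}\|=\|\dot X_m-\dot c_m\|$. When these derivatives are square
integrable, $E(\dot X_m)=\dot c_m$ and hence, for every finite $L$,
\begin{equation}\label{energy}
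E(\|\dot X_0\|^2)=\sum_{m=0}^L\|\dot c_m\|^2+E(\|\dot X_L-\dot c_L\|^2).
\end{equation}

We call a network \emph{reversible} if there are locally Lipschitz maps
$g_m$ such that, for all inputs,
\[
X_m=g_m(X_{m+1},E(X_0),\dots,E(X_m)).
\]
A cascade of reversible networks is reversible. The \emph{memory layer}
$z\mapsto(|z|,|z+1|)/\sqrt2$ is reversible, because $2z=|z+1|^2-|z|^2-1$ in
each coordinate.

Any finite network $S'$ can be made reversible at the cost of a factor
$\theta\in(0,1)$. Split the centered input isometrically into $\theta z$ and
$\sqrt{1-\theta^2}\,z$. Apply $S'$ to the first part, with its biases
multiplied by $\theta$, and apply memory layers to the second. At any depth,
the second branch and the previous means determine the input polynomially,
and hence determine all layers. The resulting network $S''$ is reversible
and satisfies $\|S''X-S''Y\|\geq\theta\|S'X-S'Y\|$.

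For a finite network $S$ of depth $L$, let
\[
d_S(X,Y)^2=\|SX-SY\|^2+d_2(\bar X_L,\bar Y_L)^2 .
\]

\begin{lemma}\label{lem:rev}
If $S$ is reversible and $\gamma:[0,T]\to\cP_2(\R^N)$ is $1$-Lipschitz for
$d_S$, then $d_2(\gamma_0,\gamma_T)\leq T$.
\end{lemma}

\begin{proof}
The means $c_m(t)$ are Lipschitz. Applying (F1) to the law of the last
centered layer gives a process $Z(t)$ such that
$\sum_{m\leq L}\|\dot c_m\|^2+E(\|\dot Z\|^2)\leq1$ almost everywhere. Set
$X_L=Z+c_L$ and $X_m=g_m(X_{m+1},c_0,\dots,c_m)$ for $m<L$. These processes
have absolutely continuous paths, and at each $t$ they have the joint law of
the layers of $\gamma_t$. Almost surely, \eqref{layer} thus holds for all
rational $t$, and hence for all $t$. The relation
$\|\dot X_m-\dot c_m\|=\|\dot X_{m+1}\|$ shows by downward induction that
each $\dot X_m$ is square integrable. Then \eqref{energy} gives
$E(\|\dot X_0\|^2)\leq1$, which proves the lemma.
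\end{proof}

Let $\chi_j$ be the projection on the cube of vectors with coordinates in
$[-j,j]$, in any dimension. Let $\cB_k$ be the set of laws with
$E(\|X\|^2)\leq k$ and $d_1(X,\cT)\geq1/k$, which is compact for $d_1$. The
law and the mean of each layer depend continuously on the input for $d_1$.

\begin{lemma}\label{lem:stage}
For each $k$, any finite reversible network can be extended to a finite
reversible network $\tilde S$ with the following properties.
\begin{itemize}
\item[(i)] For every $d_1$-continuous curve $\gamma$ in $\cB_k$ from $X$ to
$Y$, $\len(\tilde S\gamma)\geq d_2(\chi_kX,\chi_kY)-1/k$.
\item[(ii)] If $E(\|X\|^2)\leq k$, $E(\|Y\|^2)\leq k$ and $d_1(X,Y)\geq1/k$,
then $\tilde SX\neq\tilde SY$.
\end{itemize}
\end{lemma}

\begin{proof}
Both properties persist when layers are added, so they can be obtained one
after the other. In each case, let $S$ be the network to extend and $L$ its
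depth.

(i) If $X\in\cB_k$ then $\bar X_L\notin\cT$, because $X$ is a function of
$\bar X_L$. The open sets $\{X:\chi_j\bar X_L\notin\cT\}$ increase with $j$
and cover $\cB_k$. For each large $j$, the centered laws of $\chi_j\bar X_L$
for $X\in\cB_k$ thus form a compact set disjoint from $\cT$. It is contained
in some $\cK_R$, in dimension $N_L$.

Append the layer $z\mapsto(|z+j|,|z-j|)/\sqrt2$. After a rotation, half of
its coordinates are $(|z+j|-|z-j|)/2=\chi_jz$. Apply to them the network of
Theorem \ref{th:block} with $\epsilon=1/j$, and apply arbitrary layers to
the other half. Make this extension reversible with $\theta=1-1/j$, and call
the whole network $S^j$. Set
\[
\rho_j(X,Y)^2=\|SX-SY\|^2+d_2(\chi_j\bar X_L,\chi_j\bar Y_L)^2 .
\]
By Minkowski's inequality, the squared length of a curve is at least the sum
of the squared lengths of its orthogonal components. With \eqref{split},
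every curve in $\cB_k$ from $X$ to $Y$ therefore satisfies
\begin{equation}\label{coarse}
\len(S^j\gamma)\geq(1-1/j)\,\rho_j(X,Y)-1/j .
\end{equation}
Each $\rho_j$ is continuous for $d_1$, and $\rho_j$ increases to $d_S$.

Suppose that (i) fails for every $S^j$, along a curve $\gamma^j$. The
lengths $\ell_j=\len(S^j\gamma^j)$ are then bounded. Let $\nu^j_t$ be the
first point of $\gamma^j$ where the arc length of $S^j\gamma^j$ reaches $t$,
or the end point if $t>\ell_j$. Along a free ultrafilter, $\ell_j$ tends to
a limit $\ell$, and each $\nu^j_t$ tends to a limit $\nu_t$ in
$(\cB_k,d_1)$. Applying \eqref{coarse} to subarcs, with $\rho_i\leq\rho_j$
for $i\leq j$, gives $\rho_i(\nu_s,\nu_t)\leq|t-s|$ for all $i$. So $\nu$ is
$1$-Lipschitz for $d_S$, and Lemma \ref{lem:rev} gives
$d_2(\nu_0,\nu_t)\leq t$. For $t>\ell$, the failure of (i) gives in the
limit
\[
\ell+1/k\leq d_2(\chi_k\nu_0,\chi_k\nu_t)\leq d_2(\nu_0,\nu_t)\leq t .
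\]
This is false when $t$ is close to $\ell$.

(ii) The pairs under consideration form a compact set for $d_1$. For such a
pair, reversibility implies that either $SX\neq SY$, or $\bar X_L$ and
$\bar Y_L$ have different laws. A real integrable law is determined by the
function $b\mapsto E(|Z+b|)$. In the second case, the Cram\'er--Wold theorem
thus gives $w$ and $b$ such that
\[
E(|\lb w,\bar X_L\rb+b|)\neq E(|\lb w,\bar Y_L\rb+b|).
\]
These conditions are open, so finitely many $(w,b)$ suffice for all pairs.
After multiplication by a small constant, the vectors $w$ can be completed
into the rows of an isometry. We append the corresponding layer, made
reversible.
\end{proof}

We now prove the theorem. Start from $S'$, made reversible with the factor
$\theta$. For $k=1,2,\dots$ extend the network by Lemma \ref{lem:stage}, and
then append one memory layer acting on all coordinates. The infinite network
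$S$ is one-to-one by (ii).

A continuous curve $\gamma:[0,1]\to\cP_2(\R^N)$ which avoids $\cT$ lies in
$\cB_k$ for all large $k$, so (i) gives
$\len(S\gamma)\geq d_2(\gamma_0,\gamma_1)$. Applying this to subarcs gives
$\len(S\gamma)\geq\len(\gamma)$. The converse follows from \eqref{contract}.

Finally, let $\gamma$ be any rectifiable curve, parametrized by arc length.
The curve $S\gamma$ is Lipschitz in $\ell^2$, and we must show that
$\sum_m\|\dot c_m(t)\|^2=1$ for almost every $t$. On the open set where
$\gamma_t\notin\cT$, this follows from the previous paragraph. For the other
times, take the process of (F1) and its layers, and write
$V_m=\dot X_m-\dot c_m$. By \eqref{energy}, $E(\|V_m\|^2)$ is nonincreasing,
and it suffices to show that it tends to $0$.

For almost every $t$, the chain rule shows that $\bar X_m$ and $V_m$ are
centered functions of $X(t)$. They vanish if $\gamma_t$ is a Dirac mass.
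Otherwise, let $\xi$ be the indicator of one of the two atoms, and
$\alpha=E(\xi)\in(0,1)$. Then $\bar X_m=(\xi-\alpha)a$ and
$V_m=(\xi-\alpha)w$ for some vectors $a$ and $w$. Outside a null set of
times, $w_n=0$ whenever $a_n=0$. If layer $m+1$ is one of the appended
memory layers, the first half of $\dot c_{m+1}$ has coordinates
$\sqrt2\,\alpha(1-\alpha)\sgn(a_n)w_n$. Hence
\[
\|\dot c_{m+1}\|^2\geq2\alpha(1-\alpha)\,E(\|V_m\|^2).
\]
This holds for infinitely many $m$, and $\sum_m\|\dot c_m\|^2\leq1$.
Therefore $E(\|V_m\|^2)\to0$. \qed

\section{Proof of Proposition \protect\ref{pr:limits}}
\label{app:limits}

Freeze the means of $Y$ by setting $U_0=Id$ and
$U_{m+1}x=|W_{m+1}(U_mx-E(Y_m))+b_{m+1}|$. Each $U_m$ is $1$-Lipschitz and
$Y_m=U_mY$. Let $e_m=E(U_mX)-E(U_mY)$ and $D_m=X_m-U_mX$. Then
$E(X_m)-E(Y_m)=E(D_m)+e_m$, so $\|D_{m+1}\|\leq\|D_m-E(D_m)-e_m\|$. Moreover
\[
0\leq E(\|D_m-E(D_m)-e_m\|^2)=E(\|D_m\|^2)-\|E(D_m)\|^2+\|e_m\|^2 .
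\]
Since $D_0=0$, summing gives $\sum_m\|E(D_m)\|^2\leq\sum_m\|e_m\|^2$, and
hence
\begin{equation}\label{frozen}
\|SX-SY\|^2\leq4\sum_{m=0}^L\|e_m\|^2 .
\end{equation}
The bound $\|e_m\|\leq d_1(X,Y)$ proves \eqref{depth}. For \eqref{nobias},
we have $\|e_0\|^2\leq t^2E(\|\bar Y\|^2)$. If $m\geq1$ then $U_m\geq0$, so
$|e_m|\leq t\,E(Y_m)$ in each coordinate. Without biases,
$\|Y_{m+1}\|=\|\bar Y_m\|$, which gives
$\sum_{m\geq1}\|E(Y_m)\|^2\leq E(\|\bar Y\|^2)$ and proves \eqref{nobias}.

If $X=\hat Y$, the expected value of $\|e_m\|^2$ over the samples is
$P^{-1}E(\|\bar Y_m\|^2)\leq P^{-1}E(\|\bar Y\|^2)$. So \eqref{frozen} also
proves \eqref{estim}. \qed

\section{Proof of Lemma \protect\ref{lem:fold} and Theorem \protect\ref{th:dual}}
\label{app:dual}

We begin with Lemma \ref{lem:fold}. Let $(e_i)$ be the canonical basis of
$\R^I$, and $\Pi$ the orthogonal projector which subtracts the mean on each
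class. Let $G$ be the Gram matrix of the $x_i$. The classes are centered, so
$\Pi G\Pi=G$. Any separable matrix $\Phi$ satisfies $\Pi\Phi\Pi=0$, so the
hypothesis gives $\Pi C\Pi=-2G$.

Fix $\delta>0$. Choose finitely many balanced vectors $u^a$ such that
$C'=\sum_aC^{u^a}$ is within $2\delta^2$ of $C$ in operator norm. For
$0\leq s\leq1$, in the order of symmetric matrices,
\[
G_s:=G+2\delta^2\Pi+\tfrac s2\,\Pi C'\Pi\ \succeq\ (1-s)G+\delta^2\Pi
\ \succeq\ \delta^2\Pi .
\]
Choose $L$ such that $Q=\sum_a(\Pi u^a)(\Pi u^a)^T\preceq L\delta^2\Pi$. We
first build a network for the perturbed points
$(x_i,\sqrt2\,\delta\,\Pi e_i)$. Their classes are centered and their Gram
matrix is $G_0$.

Suppose that, for some $m<L$, the points of the centered layer $m$ have Gram
matrix $G_{m/L}$. Write $G_{m/L}-Q/L=\sum_nv^n(v^n)^T$, where necessarily
$\Pi v^n=v^n$. The points with coordinates $(\Pi u^a)_i/\sqrt L$ and $v^n_i$
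have the same Gram matrix $G_{m/L}$. After adding zero vectors $v^n$, they
are therefore the images of the centered layer under a linear isometry
$W_{m+1}$. On coordinate $a$ we use the bias $E_ku^a/\sqrt L$, which does
not depend on $k$. On the other coordinates we use a bias $\beta$ larger
than all $|v^n_i|$. Layer $m+1$ then has coordinates $|u^a_i|/\sqrt L$ and
$v^n_i+\beta$. After centering, its Gram matrix is
\[
G_{m/L}+\frac1L\sum_a\Pi\big(|u^a|\,|u^a|^T-u^a(u^a)^T\big)\Pi=G_{(m+1)/L}.
\]
Its means on classes $k$ and $l$ are at squared distance
$\Delta_{kl}(C')/L$. After $L$ layers, the squared scattering distance is
thus $\Delta_{kl}(C')$.

We now restrict this network to inputs $(x,0)$. Removing the perturbation
moves each point by at most $\sqrt2\,\delta$. By \eqref{contract} it moves
each scattering vector by at most $\sqrt2\,\delta$, whatever the value of
$L$. Letting $\delta\to0$ proves Lemma \ref{lem:fold}. \qed

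\medskip
The next lemma provides elements of $\cC$ which contract the points without
separating the means of the classes.

\begin{lemma}\label{lem:rows}
If a matrix $A$ has nonnegative entries, a zero diagonal and balanced rows,
then $A+A^T\in\cC$ and $\Delta_{kl}(A+A^T)=0$ for all $k,l$.
\end{lemma}

\begin{proof}
Let $\beta$ be row $i$ of $A$. We may suppose that it is nonzero, so that
its common mean $r$ is positive. Let $\beta'$ be equal to $\beta$ on the
class of $i$ and to $0$ elsewhere. For $t>0$, the vector
\[
u=t\,e_i-\beta/t-t\beta'/(Pr)
\]
is balanced, and $C^u\to4(e_i\beta^T+\beta e_i^T)$ as $t\to0$. Summing over
$i$ proves that $A+A^T\in\cC$. The average of $A$ on $I_k\times I_l$ does
not depend on $l$, which proves the second statement.
\end{proof}

We turn to Theorem \ref{th:dual}. The supremum is at most $d_2(X,Y)^2$ by
\eqref{contract}. For the converse, \eqref{split} allows us to center $X$
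and $Y$. By \eqref{contract} and density, we may suppose that they are
uniform on $x_1,\dots,x_P$ and $y_1,\dots,y_P$, numbered so that
$x_i\mapsto y_i$ is an optimal transport. Linear programming duality gives
potentials such that
\[
M_{ij}=\|x_i-y_j\|^2-\phi_i-\psi_j\geq0,\qquad M_{ii}=0 .
\]
Let $a_{ij}=\|x_i-x_j\|^2$ and $a'_{ij}=\|y_i-y_j\|^2$. Let $C$ be the
symmetric matrix with diagonal blocks $a,a'$ and off-diagonal block $M$. It
differs from the matrix of squared distances by a separable matrix, and
$\Delta_{12}(C)=P^{-1}\sum_i(\phi_i+\psi_i)=d_2(X,Y)^2$. By Lemma
\ref{lem:fold}, it remains to show that $C\in\cC$. This follows from
\begin{equation}\label{key}
M_{ij}+M_{ji}=2\lb x_i-x_j,y_i-y_j\rb\leq a_{ij}+a'_{ij}.
\end{equation}
Indeed, let $[z,z']$ be the symmetric matrix equal to $1$ at the pair of
labels $\{z,z'\}$ and to $0$ elsewhere. For $i\neq j$, the cone $\cC$
contains $[x_i,x_j]$ and $[y_i,y_j]$, since the difference of two basis
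vectors of one class is balanced. By Lemma \ref{lem:rows} it also contains
$[x_i,y_j]+[x_i,x_j]$ and $[x_i,y_j]+[y_i,y_j]$. Let
$\lambda_{ij}=a_{ij}/(a_{ij}+a'_{ij})$, with $0/0=0$. The matrix
\[
\sum_{i\neq j}M_{ij}\Big([x_i,y_j]+\lambda_{ij}[x_i,x_j]
+(1-\lambda_{ij})[y_i,y_j]\Big)
\]
belongs to $\cC$. It agrees with $C$ on the off-diagonal blocks, and by
\eqref{key} its entries on the diagonal blocks are at most those of $C$.
Adding nonnegative multiples of the $[x_i,x_j]$ and $[y_i,y_j]$ gives $C$.
\qed

\section{Proof of Theorem \protect\ref{th:block}}
\label{app:block}

We first realize small potentials for any number of classes. We then build
spirals which only need small potentials, and finally compare lengths.

Laws in $\cK_R$ satisfy $E(\|X\|)\geq1/R$. Their variance is thus at least
$R^{-2}$, and $\|E(|X|)\|\geq1/(R\sqrt N)$. With $\kappa=1/(4R^2)$, any two
points $z,z'$ of the ball of radius $R$ satisfy
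\begin{equation}\label{twoballs}
\mathrm{Prob}\big(\|X-z\|\geq\kappa\mbox{ and }\|X-z'\|\geq\kappa\big)
\geq\kappa .
\end{equation}
Otherwise, moving $X$ to the nearer of $z$ and $z'$ would cost at most
$\kappa+2R\kappa<1/R$.

\begin{lemma}\label{lem:small}
For all $N,R$ and $\eta\in(0,1)$ there is $\tau>0$ with the following
property. Let $X^{(1)},\dots,X^{(K)}\in\cK_R$ be uniform on $P$ points. Let
$h_k\in\R^q$ have nonnegative coordinates, with $\|h_k\|\leq\tau$, and set
$H_k=h_k\otimes E(|X^{(k)}|)$. Suppose that for each pair $k<l$ there are
functions $\phi$ on $I_k$ and $\psi$ on $I_l$, bounded in modulus by $\tau$,
such that
\begin{equation}\label{pot}
\phi(i)+\psi(j)\leq(1-\eta)\|x_i-x_j\|^2,\qquad
E_k\phi+E_l\psi=\|H_k-H_l\|^2 .
\end{equation}
Then for every $\epsilon>0$ there is a finite network such that
$\|SX^{(k)}-SX^{(l)}\|\geq\|H_k-H_l\|-\epsilon$ for all $k,l$.
\end{lemma}

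\begin{proof}
The implicit constants depend only on $R$, and not on $K$, $P$ or $q$. For
$a\leq q$ and $n\leq N$, define $u_i=h_{k,a}\,x_{i,n}$ when $i\in I_k$.
These vectors have zero mean on each class. Let $C^1\in\cC$ be the sum of
their matrices $C^u$. Since the $h_k$ are nonnegative,
\[
0\leq C^1_{ij}\leq\tau^2\|x_i-x_j\|^2,\qquad
\Delta_{kl}(C^1)=\|H_k-H_l\|^2 .
\]
By Lemmas \ref{lem:fold} and \ref{lem:rows}, it suffices to find a matrix
$A\geq0$, with zero diagonal and balanced rows, such that
$A_{ij}+A_{ji}+C^1_{ij}-\|x_i-x_j\|^2$ is separable.

On the diagonal blocks we take $A_{ij}=(\|x_i-x_j\|^2-C^1_{ij})/2$. Let
$\sigma_k^2$ be the variance of class $k$. For $i\in I_k$, the mean of row
$i$ over $I_k$ is
\[
r_i=\tfrac12(\|x_i\|^2+\sigma_k^2)+O(\tau),\qquad\mbox{with}\quad
E_kr=\sigma_k^2-\tfrac12C^1(k,k).
\]
We must give row $i$ the same mean $r_i$ on every other class. This can be
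done separately for each pair $k<l$. In what follows $i\in I_k$ and
$j\in I_l$.

\medskip\noindent
\emph{Case 1: $|\sigma_k^2-\sigma_l^2|\leq\tau^{1/4}$.} Set
\[
M_{ij}=\|x_i-x_j\|^2-\phi(i)-\psi(j)-C^1_{ij}
\geq(\eta-\tau^2)\|x_i-x_j\|^2 .
\]
We take $A_{ij}=M_{ij}/2+B_{ij}$ and $A_{ji}=M_{ij}/2-B_{ij}$. The rows have
the required means if the averages of $B$ over $j$ and over $i$ are
respectively
\[
f_i=r_i-\tfrac12E_lM_{i\cdot},\qquad g_j=\tfrac12E_kM_{\cdot j}-r_j .
\]
Both are equal to $(\sigma_k^2-\sigma_l^2)/2+O(\tau)$. By \eqref{pot}, the
average of $M$ is
\[
\sigma_k^2+\sigma_l^2-\Delta_{kl}(C^1)-C^1(k,l)=E_kr+E_lr ,
\]
so $E_kf=E_lg$. The matrix $B^0_{ij}=f_i+g_j-E_kf=O(\tau^{1/4})$ therefore
has the required averages.

We now move its entries away from pairs of close points, where $M$ may
vanish. For each $(i,j)$, consider the pairs $(i',j')\in I_k\times I_l$ such
that $\|x_i-x_{j'}\|$, $\|x_{i'}-x_{j'}\|$ and $\|x_{i'}-x_j\|$ are all at
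least $\kappa$. Choosing $j'$ and then $i'$, \eqref{twoballs} shows that
there are at least $\kappa^2P^2$ of them. In $B^0=\sum B^0_{ij}e_ie_j^T$,
replace $e_ie_j^T$ by the average over these pairs of
\[
e_ie_{j'}^T-e_{i'}e_{j'}^T+e_{i'}e_j^T .
\]
This preserves all row and column sums. The resulting matrix $B$ vanishes
where $\|x_i-x_j\|<\kappa$, and
$\max|B|\leq3\kappa^{-2}\max|B^0|=O(\tau^{1/4})$. For small $\tau$ we get
$|B|\leq M/2$, so $A\geq0$.

\medskip\noindent
\emph{Case 2: $|\sigma_k^2-\sigma_l^2|>\tau^{1/4}$.} Let
$\theta=2\sigma_k\sigma_l/(\sigma_k^2+\sigma_l^2)$, so that
$1-\theta\geq\tau^{1/2}/(8R^4)$. With
$w_{ij}=\|x_i/\sigma_k-x_j/\sigma_l\|^2$, we take
\[
A_{ij}=\tfrac12\theta\sigma_k^2w_{ij}-C^1_{ij}+f_i,\qquad
A_{ji}=\tfrac12\theta\sigma_l^2w_{ij}+g_j ,
\]
where $f_i$ and $g_j$ are now chosen to give the means $r_i$ and $r_j$. Then
$A_{ij}+A_{ji}+C^1_{ij}=\sigma_k\sigma_lw_{ij}+f_i+g_j$, which differs from
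$\|x_i-x_j\|^2$ by a separable term. The mean of $\sigma_k^2w_{ij}$ over $j$
is $\|x_i\|^2+\sigma_k^2$, so
\[
f_i=\tfrac12(1-\theta)(\|x_i\|^2+\sigma_k^2)+O(\tau)
\geq\tau^{1/2}/(16R^6)-O(\tau).
\]
The same bound holds for $g_j$. Since $C^1_{ij}=O(\tau^2)$, we get $A\geq0$
for small $\tau$.
\end{proof}

We measure the motion of a law through finitely many moments. That such
cylindrical functions capture the Wasserstein metric is known
\cite{AGS,FSS}, and we prove the form which we need. For a polynomial $p$,
let $\|p\|$ be the Euclidean norm of its coefficients. Fix $n\geq5$ and set
\[
q_\mu(p)=E_\mu\|\nabla p\|^2+\|p\|^2/n,\qquad
\varrho_n(\mu,\nu)=\max\{E_\nu p-E_\mu p:\ \deg p\leq n,\ q_\mu(p)\leq1\}.
\]

\begin{lemma}\label{lem:spiral}
There are $\delta_n\in(0,1/n]$ and a finite network $S^n$ such that
$\|S^n\mu-S^n\nu\|\geq(1-4/n)\delta_n$ whenever $\mu,\nu\in\cK_R$ and
$\varrho_n(\mu,\nu)=\delta_n$.
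\end{lemma}

\begin{proof}
We work on $\cK_{2R}$ and write $\theta=1-1/n$. On polynomials of degree at
most $n$, the form $q_\mu$ is positive definite and continuous in $\mu$.
Cover $\cK_{2R}$ by finitely many open sets, on each of which a fixed form
$q$ satisfies $q_\mu\leq q\leq\theta^{-2}q_\mu$. Take an orthonormal basis
for each $q$, and Lipschitz functions subordinate to the cover whose squares
sum to $1$. This gives polynomials $p_1,\dots,p_J$ and Lipschitz functions
$a_j:\cK_{2R}\to[0,1]$ such that, for all $\mu,\nu$,
\begin{equation}\label{frame}
\theta^2\varrho_n(\mu,\nu)^2\leq
\sum_{j\leq J}a_j(\mu)^2(E_\nu p_j-E_\mu p_j)^2\leq\varrho_n(\mu,\nu)^2 .
\end{equation}
For a frequency $\lambda\geq1$, define the spiral
\[
F(\mu)=\lambda^{-1}\Big(1+a_j(\mu)\cos(\lambda E_\mu p_j),\
1+a_j(\mu)\sin(\lambda E_\mu p_j)\Big)_{j\leq J},
\]
whose coordinates are nonnegative. Let $\omega(\mu)=E_\mu|x|/\|E_\mu|x|\|$,
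which is a Lipschitz unit vector, and
\[
h(\mu)=\theta F(\mu)/\|E_\mu|x|\|,\qquad
H(\mu)=h(\mu)\otimes E_\mu|x|=\theta F(\mu)\otimes\omega(\mu).
\]
Then
\begin{equation}\label{tensor}
\theta^{-2}\|H(\mu)-H(\nu)\|^2=\|F(\mu)-F(\nu)\|^2
+\lb F(\mu),F(\nu)\rb\,\|\omega(\mu)-\omega(\nu)\|^2 .
\end{equation}

We check the hypotheses of Lemma \ref{lem:small} on $\cK_{2R}$, with
$\eta=1/n$. Constants now depend on $N,R,n$ and on the $a_j,p_j$, but not on
$\lambda,\mu,\nu$. Clearly $\|h(\mu)\|=O(1/\lambda)$. Let
$s=\min(\varrho_n(\mu,\nu),2\sqrt J/\lambda)$. Changing first the phases and
then the amplitudes, \eqref{frame} gives
$\|F(\mu)-F(\nu)\|\leq s+O(d_2(\mu,\nu)/\lambda)$. Hence, for a constant
$c$,
\begin{equation}\label{upper}
\theta^{-2}\|H(\mu)-H(\nu)\|^2\leq(1+1/\lambda)\,s^2
+(c/\lambda)\,d_2(\mu,\nu)^2 .
\end{equation}
Let $p$ be $s$ times a maximizer in the definition of $\varrho_n(\mu,\nu)$.
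Then $q_\mu(p)\leq s^2\leq E_\nu p-E_\mu p$, and $\|p\|=O(1/\lambda)$. The
functions $\phi_0=-2p-\|\nabla p\|^2$ and $\psi_0=2p$ are $O(1/\lambda)$ on
the ball of radius $2R$. Taylor's formula gives, on this ball,
\[
\phi_0(x)+\psi_0(y)\leq(1+O(1/\lambda))\|x-y\|^2,
\qquad\mbox{while}\quad E_\mu\phi_0+E_\nu\psi_0\geq s^2 .
\]
Let $(\phi_1,\psi_1)$ be optimal Kantorovich potentials for
$d_2(\mu,\nu)^2$. They can be chosen of size $O(1)$, since the cost is
bounded. The pair
\[
(\phi,\psi)=\theta^2\big((1+1/\lambda)(\phi_0,\psi_0)
+(c/\lambda)(\phi_1,\psi_1)\big)
\]
is $O(1/\lambda)$. For large $\lambda$ it satisfies
$\phi(x)+\psi(y)\leq\theta\|x-y\|^2$, and by \eqref{upper} we have
$E_\mu\phi+E_\nu\psi\geq\|H(\mu)-H(\nu)\|^2$. Multiplying it by a number in
$[0,1]$ gives \eqref{pot}.

Fix $\lambda$ so large that Lemma \ref{lem:small} applies to every finite
family of uniform laws in $\cK_{2R}$. Recentered empirical laws show that
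such families approximate $\cK_R$ with any precision. Since $H$ is Lipschitz
and every network satisfies \eqref{contract}, for each $\epsilon'>0$ there
is a finite network such that
\begin{equation}\label{approx}
\|S\mu-S\nu\|\geq\|H(\mu)-H(\nu)\|-\epsilon'
\quad\mbox{for all }\mu,\nu\in\cK_R .
\end{equation}

For real $a,a',\alpha,\alpha'$ we have
$|ae^{i\alpha}-a'e^{i\alpha'}|\geq|a\sin(\alpha-\alpha')|$, so
\[
\|F(\mu)-F(\nu)\|^2\geq\lambda^{-2}\sum_ja_j(\mu)^2
\sin^2\big(\lambda(E_\nu p_j-E_\mu p_j)\big).
\]
Moreover $E_\nu p_j-E_\mu p_j=O(\varrho_n(\mu,\nu))$. If $\delta_n$ is small
enough and $\varrho_n(\mu,\nu)=\delta_n$, then \eqref{frame} gives
$\|F(\mu)-F(\nu)\|\geq\theta^2\delta_n$, and \eqref{tensor} gives
$\|H(\mu)-H(\nu)\|\geq\theta^3\delta_n$. We conclude with \eqref{approx} for
$\epsilon'=\delta_n/n$.
\end{proof}

We now show that one of the networks $S^n$ satisfies Theorem
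\ref{th:block}. Otherwise there are continuous curves $\gamma^n$ in $\cK_R$
such that
\begin{equation}\label{fail}
\ell_n:=\len(S^n\gamma^n)<d_2(\gamma^n_0,\gamma^n_1)-\epsilon .
\end{equation}
Follow $\gamma^n$ from $\mu_0=\gamma^n_0$, and let $\mu_{i+1}$ be the first
point after $\mu_i$ where $\varrho_n(\mu_i,\cdot)$ reaches $\delta_n$. By
Lemma \ref{lem:spiral}, each step uses a length of at least
$(1-4/n)\delta_n$, so this process stops. Adding the end point, we obtain
$\mu_0,\dots,\mu_{k_n}=\gamma^n_1$ with
\[
\varrho_n(\mu_i,\mu_{i+1})\leq\delta_n,\qquad
k_n\delta_n\leq\ell_n/(1-4/n)+\delta_n .
\]
For $t\geq0$, let $\nu^n_t=\mu_i$ with
$i=\min(\lfloor t/\delta_n\rfloor,k_n)$. If $\deg p\leq n$ then
$|E_{\mu_{i+1}}p-E_{\mu_i}p|\leq\delta_n\,q_{\mu_i}(p)^{1/2}$. For a fixed
polynomial $p$ and $s<t$, summing gives, as $n\to\infty$,
\begin{equation}\label{weak}
|E_{\nu^n_t}p-E_{\nu^n_s}p|\leq
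\int_s^t\|\nabla p\|_{L^2(\nu^n_u)}\,du+o(1).
\end{equation}
Extract a subsequence along which $\ell_n\to\ell$ and $\nu^n_t$ converges
for each rational $t$. Moments determine the laws of $\cK_R$, so
\eqref{weak} implies that $\nu^n_t$ converges to a law $\nu_t$ for every
$t$. By dominated convergence, $\nu$ satisfies \eqref{weak} with no error
term. Its moments are thus Lipschitz, and at almost every $t$ the linear
form $\Lambda_tp=\frac{d}{dt}E_{\nu_t}p$ satisfies
$|\Lambda_tp|\leq\|\nabla p\|_{L^2(\nu_t)}$ for all $p$.

Fix $T>\ell$. For polynomials $p(t,x)$, the linear form
$\nabla_xp\mapsto\int_0^T\Lambda_tp(t,\cdot)\,dt$ has norm at most $\sqrt T$
in $L^2(d\nu_t\,dt)$. The Riesz theorem represents it by a field $v$ with
$\int_0^T\|v_t\|^2_{L^2(\nu_t)}dt\leq T$. The equation
$\partial_t\nu_t+\operatorname{div}(v_t\nu_t)=0$ then holds against
polynomials. It holds against all smooth test functions, because the
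supports are bounded and polynomials are dense in $C^1$. So (F2) gives
$d_2(\nu_0,\nu_T)\leq T$.

But $\nu_0=\lim\gamma^n_0$, and $\nu_T=\lim\gamma^n_1$ since $T>\ell$. By
\eqref{fail} we get $\ell+\epsilon\leq T$ for every $T>\ell$, which is a
contradiction. \qed

\section{Proof of Theorem \protect\ref{th:stat}}
\label{app:stat}

The condition $\hat W_m^*\hat W_m=Id$ preserves the variance of a stationary
process. The proof of \eqref{contract} thus applies to any jointly
stationary coupling, and gives $\|SX-SY\|\leq\bar d_2(X,Y)$.

Let $\Omega\subset\Z^d$ be a cube with $n$ points, and
$X_\Omega=(X(u))_{u\in\Omega}$. The map which extracts the patch
$n^{-1/2}(X(u+u'))_{u'\in\Omega}$ at each position $u$ is an isometric
convolution. Following it by a network on $\R^n$, applied at each position,
defines a convolutional network with the same scattering distances as that
network has on the patches. By Theorem \ref{th:dual}, the supremum is at
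least $n^{-1/2}d_2(X_\Omega,Y_\Omega)$.

Extend an optimal coupling of $X_\Omega$ and $Y_\Omega$ to a coupling of the
two processes, and average its shifts by $u\in\Omega$. This gives a coupling
with $E(|X(0)-Y(0)|^2)=n^{-1}d_2(X_\Omega,Y_\Omega)^2$. These couplings have
fixed marginals, so they are tight, and their weak limits as $n\to\infty$
are stationary. The cost is lower semicontinuous, so
$\liminf n^{-1/2}d_2(X_\Omega,Y_\Omega)\geq\bar d_2(X,Y)$. This last step is
classical \cite{GNS}. \qed

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability
Measures}. Second edition, Birkh\"auser, 2008.

\bibitem{Amir} T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym.
Neural injective functions for multisets, measures and graphs via a finite
witness theorem. arXiv:2306.06529, 2023.

\bibitem{ANN} A. Andoni, A. Naor and O. Neiman.
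Snowflake universality of Wasserstein spaces.
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51, 2018.

\bibitem{BC} K. Bezdek and R. Connelly.
Pushing disks apart: the Kneser--Poulsen conjecture in the plane.
\emph{J. Reine Angew. Math.}, 553, 2002.

\bibitem{Brehm} U. Brehm.
Extensions of distance reducing mappings to piecewise congruent mappings on
$\R^m$. \emph{J. Geom.}, 16, 1981.

\bibitem{Bruna} J. Bruna and S. Mallat.
Invariant scattering convolution networks.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 35, 2013.

\bibitem{CKK} W. Czaja, B. Kolstoe and D. Koralov.
Stationary process scattering. arXiv:2612.33593, 2026.

\bibitem{DM} A. Delalande and Q. M\'erigot.
Quantitative stability of optimal transport maps under variations of the
target measure. \emph{Duke Math. J.}, 172, 2023.

\bibitem{FSS} M. Fornasier, G. Savar\'e and G. E. Sodini.
Density of subalgebras of Lipschitz functions in metric Sobolev spaces and
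applications to Wasserstein Sobolev spaces.
\emph{J. Funct. Anal.}, 285, 2023.

\bibitem{FMS} T. Furuya, D. Murari and C.-B. Sch\"onlieb.
Approximation theory for Lipschitz continuous transformers.
arXiv:2602.15503, 2026.

\bibitem{Goujon} A. Goujon.
Universality of certifiably 1-Lipschitz ReLU networks.
arXiv:2611.37762, 2026.

\bibitem{GNS} R. M. Gray, D. L. Neuhoff and P. C. Shields.
A generalization of Ornstein's $\bar d$ distance with applications to
information theory. \emph{Ann. Probab.}, 3, 1975.

\bibitem{LeDonne} E. Le Donne.
Lipschitz and path isometric embeddings of metric spaces.
\emph{Geom. Dedicata}, 166, 2013.

\bibitem{LM} C. Letrouit and Q. M\'erigot.
Embedding large subsets of Wasserstein spaces into Banach spaces.
arXiv:2610.12029, 2026.

\bibitem{Mallat} S. Mallat.
Group invariant scattering. \emph{Comm. Pure Appl. Math.}, 65, 2012.

\bibitem{MW} S. Mallat and I. Waldspurger.
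Deep learning by scattering. arXiv:1306.5532, 2013.

\bibitem{MFS} D. Murari, T. Furuya and C.-B. Sch\"onlieb.
Universal approximation by 1-Lipschitz networks: the vector-valued case.
arXiv:2612.03560, 2026.

\bibitem{Nash} J. Nash.
$C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60, 1954.

\bibitem{Otto} F. Otto.
The geometry of dissipative evolution equations: the porous medium equation.
\emph{Comm. Partial Differential Equations}, 26, 2001.

\bibitem{PS} S. Park and D. Slep\v{c}ev.
Geometry and analytic properties of the sliced Wasserstein space.
arXiv:2311.05134, 2023.

\bibitem{Petrunin} A. Petrunin.
On intrinsic isometries to Euclidean space.
\emph{St. Petersburg Math. J.}, 22, 2011.

\bibitem{Sri} B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Sch\"olkopf and
G. Lanckriet. Hilbert space embeddings and metrics on probability measures.
\emph{J. Mach. Learn. Res.}, 11, 2010.

\end{thebibliography}

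\end{document}
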